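# Margin Collapse of Bregman Proximal Point Algorithm and Mirror Descent on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained on separable data by the Bregman proximal point algorithm (BPPA) or mirror descent (MD) attains a fraction of the maximal margin that depends only on the condition number $\kappa$ of the distance-generating function. We show that no such guarantee holds for two-layer diagonal linear networks. For every $\kappa>1$, we construct a divergence and a dataset in which the label itself is a feature, yet both methods converge in direction to a classifier of arbitrarily small margin. This happens from the standard initialization, and with high probability from a Gaussian one. The distance-generating function can be chosen to be smooth, or to be a squared norm. We then find the exact worst case for two structured classes. If the features are bounded by $1$ and the maximal margin is $\gamma$, coordinate-wise functions guarantee $\gamma/\kappa$. Sign-symmetric functions guarantee $\frac{1+\gamma}{2\kappa}-\frac{1-\gamma}{2}$, and no positive margin once $\kappa\ge\frac{1+\gamma}{1-\gamma}$.

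## 1 Introduction

When many classifiers fit the training data, the optimizer decides which one is returned. For linear models, gradient descent selects the maximum Euclidean margin (Soudry et al., 2018), and MD with a homogeneous potential selects the maximum margin in the associated norm (Sun et al., 2023). Pesme et al. (2024) study other potentials through their shape at infinity.

Li et al. (2021) proved a guarantee that needs neither homogeneity nor a limiting shape. If the distance-generating function (DGF) has condition number $\kappa$ in some norm, then BPPA and MD attain a $1/\sqrt\kappa$ fraction of the corresponding maximal margin. They showed that this is tight up to a factor of two, and proposed the extension to neural networks as future work.

The first test for such an extension is the two-layer diagonal linear network (Woodworth et al., 2020; Moroshko et al., 2020). Its predictors are linear, so the margin keeps its meaning, and gradient descent is biased toward the maximum $\ell_1$ margin (Gunasekar et al., 2018). The network is quadratic in its parameters, so one expects $1/\sqrt\kappa$ to become $1/\kappa$.

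> **Q1:** Does a well-conditioned divergence guarantee some fraction of the maximal margin on this network?

The theory of homogeneous networks does not answer this. Lyu and Li (2020) treat gradient methods, and Jacobs and Montúfar (2026) treat families of mirror flows. They prove that a smoothed margin increases and that limit directions satisfy KKT conditions. Neither property compares the attained margin with the maximal one, and KKT points need not be locally optimal (Vardi et al., 2022). We answer Q1 negatively, which leads to a second question.

> **Q2:** Which structure in the divergence restores a guarantee, and what is the best guarantee then?

We make three contributions.

First, we show that the margin can collapse for every $\kappa>1$. One fixed divergence defeats both BPPA and MD, under both constant and loss-normalized stepsizes, from an open set of initializations. A single large proximal step with the same divergence attains a $1/\kappa$ fraction. Implicit and explicit regularization are therefore separated by an unbounded factor.

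Second, we prove margin lower bounds for coordinate-wise DGFs and for DGFs that share the sign symmetries of the network.

Third, we show that both bounds are exact. For $\kappa>1$, features in $[-1,1]$ and maximal margin at least $\gamma$, the worst-case limit superior of the margin under small stepsizes is as follows.

| DGF | Worst-case margin |
|---|---|
| coordinate-wise | $\gamma/\kappa$ |
| sign-symmetric | $\max\{0,\ \frac{1+\gamma}{2\kappa}-\frac{1-\gamma}{2}\}$ |
| general | $0$ |

Section 2 fixes the setting. Sections 3 and 4 answer Q1 and Q2, and Section 5 discusses what remains open. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\odot$ for the entrywise product, and $\operatorname{spr}$ for the spectral radius. Also $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$.

## 2 Problem Setup

A dataset $\{(x_i,y_i)\}_{i\in[n]}\subset[-1,1]^d\times\{\pm1\}$ enters only through the vectors $z_i=y_ix_i$. The network has parameters $\theta=(u,v)\in\mathbb R^{2d}$. Its predictor, signed outputs and loss are
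$$
\beta(\theta)=u\odot u-v\odot v,\qquad f_i(\theta)=\langle\beta(\theta),z_i\rangle,\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n e^{-f_i(\theta)}.
$$
The standard initialization is $\theta_0=\lambda\mathbf 1$ with $\lambda>0$.

**Definition 1 (Margin).** Let $\gamma(\theta)=\min_i f_i(\theta)/\|\beta(\theta)\|_1$, with $\gamma(\theta)=0$ if $\beta(\theta)=0$. The maximal margin is $\gamma_*=\max_\theta\gamma(\theta)\le1$. We assume $\gamma_*>0$.

This normalization matches the Euclidean geometry of the parameters, since $\|\beta\|_1=\min\{\|\theta\|^2:\beta(\theta)=\beta\}$.

For a differentiable DGF $w$, let $D_w(\theta,\theta')=w(\theta)-w(\theta')-\langle\nabla w(\theta'),\theta-\theta'\rangle$. The two methods are
$$
\begin{aligned}
\text{BPPA:}\quad&\theta_{t+1}\in\arg\min_\theta\ \mathcal L(\theta)+\tfrac1{2\eta_t}D_w(\theta,\theta_t),\\
\text{MD:}\quad&\theta_{t+1}=\arg\min_\theta\ \langle\nabla\mathcal L(\theta_t),\theta\rangle+\tfrac1{2\eta_t}D_w(\theta,\theta_t).
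\end{aligned}
$$
BPPA may select any global minimizer. Like Li et al. (2021), we consider two kinds of stepsizes.

**Definition 2 (Runs).** An *$\eta$-run* is a sequence generated by either method with either of these rules:

- *Constant:* $\eta_t=\eta$.
- *Varying:* $\eta_t=\alpha_t/\mathcal L(\theta_t)$, where $0<\alpha_t\le\eta$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

We impose their condition in the Euclidean norm, with the scale of $w$ absorbed into the stepsize.

**Condition 1.** For all $\theta,\theta'$, we have $\frac1{2\kappa}\|\theta-\theta'\|^2\le D_w(\theta,\theta')\le\frac12\|\theta-\theta'\|^2$.

Adding an affine function to $w$ does not change $D_w$, so we assume $w(0)=0$ and $\nabla w(0)=0$.

**Definition 3 (Trapping).** An initialization $\theta_0$ is *trapped at level $g$* if, for all sufficiently small $\eta$, every $\eta$-run from $\theta_0$ has these three properties: $\mathcal L(\theta_t)\to0$, the direction $\beta(\theta_t)/\|\beta(\theta_t)\|_1$ converges, and $\gamma(\theta_t)\to g$.

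## 3 Margin Collapse under Well-Conditioned Divergences

**Theorem 1 (Margin Collapse).** For every $\kappa>1$ there is an integer $n$ with the following property. For every sufficiently small $g>0$, there is a sequence of problems indexed by $N\ge1$. The $N$-th problem has $n$ samples in dimension $(n+1)N+2$ and a DGF satisfying Condition 1, and the following hold.

1. One feature equals the label, so $\gamma_*=1$.
2. Every point of a nonempty open set $U_N$ is trapped at level $g$.
3. For each $\lambda>0$, the set $U_N$ contains $\lambda\mathbf 1$ for all large $N$, and its $\mathcal N(0,\lambda^2I)$-measure tends to $1$.
4. The DGF can be chosen to be $C^\infty$. Alternatively, it can be chosen to be half the square of a norm.

The limit is not even locally optimal, since moving weight to the label feature improves every sample. High dimension is needed only for item 3. When $N=1$, the dimension depends only on $\kappa$, and the limiting predictor is a coordinate vector. Its margin is then at most a $g$ fraction of the optimum under every $\ell_p$ normalization.

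The same divergence works well as an explicit penalty. This follows from the comparison argument of Rosset et al. (2004) and Wei et al. (2019).

**Proposition 1 (One Large Step).** Under Condition 1, let $\theta^\eta$ be a first BPPA iterate from any $\theta_0$ with stepsize $\eta$. Then $\liminf_{\eta\to\infty}\gamma(\theta^\eta)\ge\gamma_*/\kappa$.

To see what goes wrong with many small steps, consider the dual variables $Y$ of the useful features. While they are relatively small, they follow approximately $\dot Y=ZHY$. Here $Z$ is determined by the sample that currently dominates the loss, and $H$ is the local inverse curvature of $w$. We show that a fixed DGF can make both matrices follow a prescribed periodic schedule.

**Proposition 2 (Realizing a Schedule).** Let $\kappa>1$, $n\ge2$ and $\zeta_1,\dots,\zeta_n\in[-1,1]^m$, and put $Z_k=\operatorname{diag}(\zeta_k,-\zeta_k)$. Let $H_1,\dots,H_n$ be symmetric $2m\times2m$ matrices with eigenvalues in $(1,\kappa)$. Suppose $A\in(1,\kappa)$, $g\in(0,1]$ and $T>0$ satisfy
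$$
AgT\le\frac1{12},\qquad \operatorname{spr}(\Phi)<e^{nAgT},\qquad\text{where }\Phi=e^{TZ_nH_n}\cdots e^{TZ_1H_1}.\tag{1}
$$
Then there are problems in dimensions $(n+1)N+m$, $N\ge1$, that satisfy Condition 1 and items 2–4 of Theorem 1, and in which the last $m$ coordinates of $z_i$ are $\zeta_i$. If every $H_k$ is diagonal, the DGF is invariant under sign changes of individual parameters.

The construction adds weak features whose weights grow at two different rates. The logarithm of their ratio serves as a clock. As the clock advances, the DGF slightly lowers the output of each sample in turn, and that sample then dominates the exponential loss. Condition (1) says that the useful features grow more slowly under this schedule than a weak feature of margin $g$. For Theorem 1 we find a schedule with $\Phi^2=-I$, although every factor of $\Phi$ is unstable.

Stabilization by periodic forcing is classical (Kapitza, 1951; Meerkov, 1980). Vansover-Hager et al. (2026) also use a DGF in which a clock coordinate modulates a transverse quadratic form. They design the objective along with it, to prove finite-time sensitivity of MD to its initialization. Here the objective must be the network's loss, and the schedule must persist forever on an open set of initializations.

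## 4 Exact Margin Guarantees for Structured Divergences

Call $w$ *coordinate-wise* if $w(\theta)=\sum_jw_j(\theta_j)$. Call it *sign-symmetric* if it is unchanged when any one parameter changes sign, as the loss is. Define
$$
\Gamma_{\rm cw}(\kappa,\gamma)=\frac\gamma\kappa,\qquad \Gamma_{\rm sym}(\kappa,\gamma)=\frac{1+\gamma}{2\kappa}-\frac{1-\gamma}2 .
$$

**Theorem 2 (Margin Lower Bounds).** Assume Condition 1, and let $\theta_0$ have no zero coordinate. For all sufficiently small $\eta$, every $\eta$-run satisfies the following.

1. If $w$ is coordinate-wise, then $\limsup_t\gamma(\theta_t)\ge\Gamma_{\rm cw}(\kappa,\gamma_*)$.
2. If $w$ is sign-symmetric and $\Gamma_{\rm sym}(\kappa,\gamma_*)>0$, then $\limsup_t\gamma(\theta_t)\ge\Gamma_{\rm sym}(\kappa,\gamma_*)$.

The theorem assumes neither convergence in direction nor that $\theta_0$ fits the data. At $\kappa=1$, both bounds equal $\gamma_*$. For $\kappa>1$, neither can be raised.

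**Theorem 3 (Exactness).** Let $\kappa>1$ and $\gamma\in(0,1]$.

1. If $\Gamma_{\rm cw}(\kappa,\gamma)<g\le\gamma$, there is a problem with $\gamma_*=\gamma$ and a coordinate-wise quadratic DGF satisfying Condition 1, in which every initialization with no zero coordinate is trapped at level $g$.
2. If $\Gamma_{\rm sym}(\kappa,\gamma)_+<g\le\gamma$, there is a sequence of problems with $\gamma_*\ge\gamma$ and sign-symmetric DGFs satisfying Condition 1, for which items 2–4 of Theorem 1 hold.

**Corollary 1 (Sharp Threshold).** On datasets with $\gamma_*\ge\gamma$, where $0<\gamma<1$, sign-symmetric DGFs guarantee a uniform positive lower bound on $\limsup_t\gamma(\theta_t)$, in the sense of Theorem 2, if and only if
$$
\kappa<\frac{1+\gamma}{1-\gamma}.
$$

**Remark.** We can write $\Gamma_{\rm sym}=\gamma/\kappa-\frac12(1-\gamma)(1-1/\kappa)$, so coupling the coordinates causes an additive loss. A coupled DGF can slow a weight down when the current sample favors it, and speed it up when the sample opposes it. For small $\gamma$, a condition number of about $1+2\gamma$ is enough to cancel all progress on the useful features.

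## 5 Conclusion and Future Direction

The condition number controls the margin of BPPA and MD for linear models, but not for two-layer diagonal networks. An extension of the theorem of Li et al. (2021) to any class containing these networks must therefore use more information about the divergence. For coordinate-wise and sign-symmetric DGFs we have found the exact guarantee.

We leave two questions open. First, Theorem 2 bounds the limit superior. The limit exists in all our examples, but we have not determined the worst-case limit inferior for the structured classes. Second, the DGFs in Theorem 1 are non-quadratic and designed together with the data. We do not know whether a non-diagonal quadratic DGF can cause collapse from an open set of initializations.

## Appendix A: Tools from Convex Analysis

A convex function $w$ satisfies Condition 1 if and only if its conjugate $F=w^*$ is $1$-strongly convex and $\kappa$-smooth (Kakade et al., 2009, Theorem 6). In that case $\nabla F=(\nabla w)^{-1}$. Conjugation preserves sign symmetry and coordinate-wise structure.

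Write $p=\nabla w(\theta)$, so that $\theta=\nabla F(p)$. Since $F(0)=0$ and $\nabla F(0)=0$,
$$
\|p\|\le\|\theta\|\le\kappa\|p\|,\qquad F(p)\ge\tfrac12\|p\|^2,\qquad F(p)\ge\tfrac1{2\kappa}\|\theta\|^2.\tag{2}
$$

**Lemma 1.** Let $B$ be a block of coordinates such that $\nabla_BF$ vanishes wherever $p_B=0$. Then $\langle\theta_B,p_B\rangle\ge\|p_B\|^2$ and $\|\theta_B\|\le\kappa\|p_B\|$.

*Proof.* Apply the strong monotonicity and Lipschitz continuity of $\nabla F$ to $p$ and the point obtained by setting $p_B=0$. ∎

The lemma applies whenever $F$ is even in $p_B$. It also applies to each coordinate when $F$ is coordinate-wise.

Set $\hat\theta_t=\theta_t$ for MD and $\hat\theta_t=\theta_{t+1}$ for BPPA. A hat denotes evaluation at $\hat\theta_t$, and $\Delta$ denotes the increment from $t$ to $t+1$. Define
$$
q_i=\frac{e^{-f_i}}{n\mathcal L},\qquad a=\sum_iq_i\,(z_i,-z_i),\qquad h_t=4\eta_t\mathcal L(\hat\theta_t),\qquad \tau_t=\sum_{s<t}h_s .
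$$
Here $q$ is a probability vector, so $a\in[-1,1]^{2d}$.

**Lemma 2 (Dual Recursion).** Every $\eta$-run satisfies
$$
p_{t+1}=p_t+h_t\,\hat a\odot\hat\theta_t,\qquad 0<h_t\le4\eta_t\mathcal L(\theta_t).\tag{3}
$$
If $h_t\le1/(2\kappa)$ for all $t$, then $\tau_t\to\infty$.

*Proof.* Since $\nabla\mathcal L=-2\mathcal L\,a\odot\theta$, the recursion is the first-order condition of the update. The bound on $h_t$ is an equality for MD. For BPPA it holds because a proximal step does not increase the loss.

If $h_t\le1/(2\kappa)$, then (2) and (3) give $\|\Delta p\|\le2\kappa h_t\|p_t\|$. If $\sum_th_t$ were finite, the iterates would be bounded, and the loss would stay between two positive constants. Then $h_t$ would be at least a fixed multiple of $\eta$ or of $\alpha_t$, a contradiction. ∎

## Appendix B: Proofs in Section 3

### Proof of Proposition 2

**Step 1: the schedule.** By (1), we can choose $0<g''<g'<g$ with $\operatorname{spr}(\Phi)<e^{nAg''T}$. Choose a norm on $\mathbb R^{2m}$ whose operator norm satisfies $\|\Phi\|_\diamond<e^{nAg''T}$.

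Call the intervals $[(k-1)T,kT)+nT\mathbb Z$ the *slots* of sample $k$. Let $K^\circ(\varphi)=Z_kH_k$ on these slots. The propagator of $Y'=K^\circ(\varphi)Y$ over $[0,nT]$ is $\Phi$. If $K$ is piecewise constant with $\|K\|\le\kappa+1$, Duhamel's formula shows that its propagator differs from $\Phi$ by at most $e^{(\kappa+1)nT}\int_0^{nT}\|K-K^\circ\|$. Hence there is $\delta>0$ such that, for such $K$,
$$
\int_0^{nT}\|K-K^\circ\|\le\delta\quad\Longrightarrow\quad\|\text{propagator of }K\|_\diamond\le e^{nAg''T}.\tag{4}
$$

Fix $\omega\in(0,T/4)$ with $8n(\kappa+1)\omega\le\delta/2$. Let $b_1:\mathbb R\to[0,1]$ be smooth and $nT$-periodic. Within $[0,nT]$, let it equal $1$ on $[\omega,T-\omega]$ and have compact support in $(0,T)$. Put
$$
b_k(\varphi)=b_1(\varphi-(k-1)T),\qquad B_k(\varphi)=\int_0^\varphi b_k,\qquad H(\varphi)=AI+\sum_{k=1}^nb_k(\varphi)(H_k-AI).
$$
The $b_k$ have disjoint supports, and $|B_k-B_l|\le T$ everywhere. Also fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

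Three parameters remain, and we choose them in this order: a large $M$, a small $\nu\in(0,\frac12]$, and a small $\sigma>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $\sigma$, $N$, the time or the run.

**Step 2: the data.** There are groups $0,1,\dots,n$, each of $N$ identical features, followed by $m$ further features. The vector $z_i$ has entries

- $g$ on group $0$;
- $g'-\sigma^2\mathbb 1\{i=k\}$ on group $k\in[n]$;
- $\zeta_i$ on the last $m$ features.

Let $u^{(k)},v^{(k)}\in\mathbb R^N$ be the parameters of group $k$, and let $\vartheta\in\mathbb R^{2m}$ be those of the last $m$ features. Denote the corresponding dual blocks by $P_k$, $Q_k$ and $Y$.

**Step 3: the DGF.** Define
$$
r_k=\|P_k\|^2,\qquad S=\sum_{k=1}^nr_k,\qquad\pi_k=\frac{r_k}S,\qquad\phi=\frac{\log(nr_0/S)}{2A(g-g')}.
$$
The function $\phi$ is the clock. For $\iota\in\{0,1\}$, define the cutoff
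$$
\psi=\chi(\phi+3)\;\chi\!\left(\frac1M\log\frac S{\iota+\|Y\|^2}\right),
$$
with $\chi(+\infty)=1$. Set $F=\frac A2\|p\|^2+G_1+G_2$, where
$$
G_1=\frac\psi2\langle Y,(H(\phi)-AI)Y\rangle,\qquad G_2=\frac{\psi S}2\sum_{k=1}^n\Big[\sigma b_k(\phi)\pi_k-\frac\nu2\Big(\pi_k-\frac1n\Big)^2\Big].
$$
Both terms are defined to be zero when $r_0S=0$. We take $w=F^*$.

We now verify Condition 1. The function $F$ is smooth on $\{S>0\}$. On the support of $\psi$ we have $r_0=\Omega(S)$ and $\|Y\|^2\le e^{-M}S$. There, for $j=1,2$, the $j$-th derivatives of $\phi$, $\log S$ and $\pi_k$ are $O(S^{-j/2})$. Those of $M^{-1}\log(\iota+\|Y\|^2)$ are $O(M^{-1}(\iota+\|Y\|^2)^{-j/2})$. The product rule gives, with constants independent of $M$,
$$
\nabla^2_{YY}G_1=\psi\,(H(\phi)-AI)+O(1/M),\qquad\nabla^2_{PY}G_1=O(e^{-M/2}),\qquad\nabla^2_{PP}G_1=O(e^{-M}).
$$
The matrix $AI+\psi(H(\phi)-AI)$ is a convex combination of $AI,H_1,\dots,H_n$. We can therefore fix $M$ so that the Hessian of $\frac A2\|p\|^2+G_1$ has its spectrum in a fixed compact subinterval of $(1,\kappa)$.

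The $Y$-derivatives of $\psi$ vanish unless $\iota+\|Y\|^2\ge e^{-2M}S$. With $M$ fixed, all $j$-th derivatives of $\psi$ are thus $O(S^{-j/2})$. It follows that $\nabla^2G_2=O(\sigma+\nu)$, with a constant independent of $\nu$. Fix $\nu$ small. Then $I\preceq\nabla^2F\preceq\kappa I$ on $\{S>0\}$ for all small $\sigma$.

Since $G_1+G_2=O(S)$ and its gradient is $O(\sqrt S)$, the function $F$ is $C^1$ everywhere. A line not contained in the subspace $\{S=0\}$ meets it at most once. So $F$ is $1$-strongly convex and $\kappa$-smooth along these lines, and by continuity along all lines. This proves Condition 1.

If $\iota=1$, then $G_1+G_2$ vanishes for $S\le e^M$. Hence $F$ is $C^\infty$, and so is $w$ by the inverse function theorem. If $\iota=0$, then $F$ is even and homogeneous of degree two, so $F$ and $w$ are halves of squared norms. This proves item 4. If all $H_k$ are diagonal, $F$ depends only on the squares of the coordinates, so $w$ is sign-symmetric.

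**Step 4: small steps.** The function $F$ is radial in each $P_k$ and even in $Y$. By Lemma 1, everywhere,
$$
u^{(k)}=c_kP_k\ \text{ with }c_k\in[1,\kappa],\qquad v^{(k)}=AQ_k,\qquad\|Y\|\le\|\vartheta\|\le\kappa\|Y\|.
$$
Put $\hat g_0=g$, and $\hat g_k=g'-\sigma^2\hat q_k>0$ for $k\in[n]$. Consider a step with $h=h_t\le\sigma^2$. By (3), MD multiplies $P_k$ by $1+h\hat c_k\hat g_k$, and BPPA multiplies it by $(1-h\hat c_k\hat g_k)^{-1}$. The same holds for $Q_k$ with $-A$ in place of $\hat c_k$. Therefore
$$
\begin{gathered}
\Delta\log r_k=2h\hat c_k\hat g_k+O(h^2)\ge0,\qquad \Delta\log\|v^{(k)}\|^2=-2hA\hat g_k+O(h^2)\le0,\\
\|Y(t+1)\|\le(1+O(h))\|Y(t)\|.
\end{gathered}\tag{5}
$$

**Step 5: the initializations.** Let $U_N$ consist of those $\theta$ for which some $\Lambda>\sigma^{-5}$ satisfies
$$
\big|\|u^{(k)}\|^2-\Lambda\big|<\sigma^2\Lambda,\qquad\big|\|v^{(k)}\|^2-\Lambda\big|<\sigma^2\Lambda\quad(0\le k\le n),\qquad\|\vartheta\|^2<\sigma^5\Lambda .
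$$
This set is open and nonempty. Item 3 follows by taking $\Lambda=N\lambda^2$ and using the law of large numbers, because $\sigma$ does not depend on $N$.

Fix $\theta_0\in U_N$. Obtain $\theta^\circ$ from $\theta_0$ by rescaling every $u^{(k)}$ to squared norm $\Lambda$ and setting $\vartheta=0$. At the dual point $\theta^\circ/A$ we have $\phi=0$, $\pi_k=1/n$ and $Y=0$. All $b_k$ vanish near $0$, so $\nabla G_1=\nabla G_2=0$ there. Hence $\nabla w(\theta^\circ)=\theta^\circ/A$. Since $\nabla w$ is $1$-Lipschitz, $\|p_0-\theta^\circ/A\|=O(\sigma^2\sqrt\Lambda)$. At time $0$, therefore,
$$
r_k=(1+O(\sigma^2))\Lambda/A^2,\qquad\phi=O(\sigma^2),\qquad\|Y\|^2=O(\sigma^5S).\tag{6}
$$

**Step 6: the induction.** Let $\eta\le\frac14\sigma^2e^{-\|\theta_0\|^2}$, and define $\ell_k=\log r_k-2\sigma g'B_k(\phi)$ for $k\in[n]$. We claim that at every time $t$,
$$
h_s\le\sigma^2\ \ (s<t),\qquad\phi(t)\ge\phi(0),\qquad\max_{k,l\in[n]}(\ell_k-\ell_l)\le4\sigma g'T,\qquad\|Y\|^2\le\sigma^4S.\tag{7}
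$$
By (6), this holds at time $0$. Assume that it holds at all times up to $t$, and write $h=h_t$.

*(a) The next step is small.* The norms $\|v^{(k)}\|$ have not increased, so
$$
f_i(\theta_t)\ge(g'-\sigma^2)S-\kappa^2\sigma^4S-\|\theta_0\|^2\ge-\|\theta_0\|^2.
$$
By (3), $h\le\sigma^2$ under either stepsize rule.

*(b) The cutoff is inactive.* By (5), (6) and (7), the following hold at both times $t$ and $t+1$:
$$
\phi>-1,\qquad S=\Omega(\Lambda),\qquad\|Y\|^2\le2\sigma^4S,\qquad\Big|\log\frac{r_k}{r_l}\Big|\le6\sigma g'T+O(\sigma^2)\le\frac\sigma{2A}.\tag{8}
$$
Here $k,l\in[n]$, and the last inequality uses $6g'T<6gT\le1/(2A)$. In particular $|\pi_k-\pi_l|\le\sigma/2$, and $\psi=1$ near both iterates. Differentiating $F$ there gives
$$
\vartheta=H(\phi)Y,\qquad c_0=A+O(\sigma),\qquad c_k=A+\sigma b_k(\phi)-\nu\Big(\pi_k-\frac1n\Big)+c_\circ\quad(k\in[n]).\tag{9}
$$
The term $c_\circ$ does not depend on $k$. Explicitly,
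$$
c_\circ=\frac\nu2\sum_{l=1}^n\Big(\pi_l-\frac1n\Big)^2-\frac{\langle Y,H'(\phi)Y\rangle+\sigma\sum_{l=1}^nb_l'(\phi)r_l}{2A(g-g')S}=O(\sigma).
$$

*(c) The clock advances at nearly unit speed.* Equations (5) and (9) give
$$
\Delta\log r_0=2hAg+O(h\sigma),\qquad\Delta\log S=2hAg'+O(h\sigma),\qquad\Delta\phi=h(1+O(\sigma))>0.\tag{10}
$$

*(d) Groups $1,\dots,n$ stay balanced.* The same equations give
$$
\Delta\log\frac{r_k}{r_l}=2hg'\big[\sigma(b_k(\hat\phi)-b_l(\hat\phi))-\nu(\hat\pi_k-\hat\pi_l)\big]+O(h\sigma^2).
$$
By (10), $\Delta B_k(\phi)=hb_k(\hat\phi)+O(h\sigma)$. Also $\hat\pi_k=\pi_k(t)+O(\sigma^2)$. Hence
$$
\Delta(\ell_k-\ell_l)=-2hg'\nu\,(\pi_k(t)-\pi_l(t))+O(h\sigma^2).
$$
Suppose $\ell_k-\ell_l\ge3\sigma g'T$ at time $t$. Then $\log(r_k/r_l)\ge\sigma g'T$, so $\pi_k-\pi_l\ge\sigma g'T/(2n)$, and the increment is negative for small $\sigma$. In the other case, the increment is $O(\sigma^3)$, which is less than $\sigma g'T$. Either way the third bound in (7) persists.

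*(e) The scheduled sample dominates.* Suppose $b_k(\hat\phi)=1$, and let $l\in[n]\setminus\{k\}$. Evaluate everything at $\hat\theta_t$. By (9) and $\nu\le\frac12$, we have $c_k-c_l\ge3\sigma/4$. Together with (8), this gives
$$
\log\frac{\|u^{(k)}\|^2}{\|u^{(l)}\|^2}\ge\frac{3\sigma}{2A}-\frac\sigma{2A}-O(\sigma^2)\ge\frac\sigma{2A}.
$$
Since $\|u^{(l)}\|^2\ge S/(2n)$, we get $\|u^{(k)}\|^2-\|u^{(l)}\|^2=\Omega(\sigma S)$.

By (5), both $\|v^{(k)}\|^2$ and $\|v^{(l)}\|^2$ have the form $\Lambda\exp(-2Ag'\tau+O(\sigma^2(1+\tau)))$, where $\tau$ is $\tau_t$ for MD and $\tau_{t+1}$ for BPPA. Their difference is thus $O(\sigma^2(1+\tau)e^{-Ag'\tau}\Lambda)=O(\sigma^2S)$. Consequently
$$
\begin{aligned}
f_l-f_k&=\sigma^2\big(\|u^{(k)}\|^2-\|u^{(l)}\|^2\big)-\sigma^2\big(\|v^{(k)}\|^2-\|v^{(l)}\|^2\big)+\langle\vartheta,(Z_l-Z_k)\vartheta\rangle\\
&\ge\Omega(\sigma^3S)-O(\sigma^4S)=\Omega(\sigma^{-2}).
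\end{aligned}
$$
Hence $\hat q_k=1-O(\sigma)$.

*(f) The useful features stay small.* Let $W=(\sum_i\hat q_iZ_i)H(\hat\phi)$, so that $\|W\|\le\kappa$. By (3) and (9), the step multiplies $Y$ by $I+hW$ or by $(I-hW)^{-1}$. Taking the matrix logarithm and using (10), we obtain
$$
Y(t+1)=\exp(\Delta\phi\,K_t)\,Y(t),\qquad K_t=W+O(\sigma).
$$
Parts (a)–(e) and this formula apply equally to all earlier steps. For $s\le t$, define $K(\varphi)=K_s$ on $[\phi(s),\phi(s+1))$. Then $Y(t+1)$ is obtained by solving $Y'=K(\varphi)Y$ from $\phi(0)$ to $\phi(t+1)$, and $\|K\|\le\kappa+1$.

Suppose $\varphi$ lies in a slot of sample $k$, at distance at least $2\omega$ from its ends. Each step moves the clock by $O(\sigma^2)<\omega$, so the step containing $\varphi$ has $b_k(\hat\phi)=1$. By (e), $K(\varphi)=Z_kH_k+O(\sigma)$. The remaining points have measure $4n\omega$ per period. Over every period $[jnT,(j+1)nT]$ contained in $[\phi(0),\phi(t+1)]$, therefore,
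$$
\int\|K-K^\circ\|\le8n(\kappa+1)\omega+O(\sigma)\le\delta .
$$
Apply (4) to these periods. At most two incomplete periods remain, and their propagators are bounded. Thus
$$
\|Y(t+1)\|^2=O\big(e^{2Ag''(\phi(t+1)-\phi(0))}\|Y(0)\|^2\big).
$$
Since $g''<g'$, equation (10) gives $S(t+1)\ge e^{2Ag''(\phi(t+1)-\phi(0))}S(0)$. By (6), the ratio $\|Y(t+1)\|^2/S(t+1)$ is $O(\sigma^5)$, which is at most $\sigma^4$. This completes the induction.

**Step 7: the limit.** Lemma 2 gives $\tau_t\to\infty$. By (10), $r_0\to\infty$ and $S/r_0\to0$. Moreover, $\|Y\|^2\le S$, the blocks $v^{(k)}$ are bounded, and $P_0$ keeps its direction. Hence $\beta(\theta_t)/\|\beta(\theta_t)\|_1$ converges to a probability vector supported on group $0$. Every $z_i$ equals $g$ on that group, so $\gamma(\theta_t)\to g$ and $\mathcal L(\theta_t)\to0$. ∎

### Proof of Theorem 1

Take $m=2$, with $\zeta_1=\zeta_2=(1,1)$ and $\zeta_3=\dots=\zeta_n=(1,-1)$. The first of these two features is the label. For $n>5$, set $\rho=1-4/n$ and
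$$
J_\pm=\begin{pmatrix}\rho&\pm1/n\\ \pm1/n&1\end{pmatrix},\qquad J_0=\begin{pmatrix}\rho&0\\0&1\end{pmatrix}.
$$
Let $A=\sqrt\kappa$. Put $H_1=A\operatorname{diag}(J_+,J_+)$, $H_2=A\operatorname{diag}(J_-,J_-)$, and $H_k=A\operatorname{diag}(J_0,J_0)$ for $k\ge3$. Fix $n$ large enough that all their eigenvalues lie in $(1,\kappa)$.

With $s=AT$ and $D=\operatorname{diag}(\rho,-1)$, we have
$$
\Phi=\operatorname{diag}(\Psi(s),\Psi(-s)),\qquad\Psi(s)=e^{(n-2)sD}e^{sJ_-}e^{sJ_+}.
$$
Both blocks have determinant $1$, because $(n-2)(\rho-1)+2(\rho+1)=0$.

Write $E=e^{sJ_+}$. The matrix $e^{sJ_-}$ is $E$ with its off-diagonal entries negated, so
$$
\operatorname{tr}\Psi(s)=e^{(n-2)\rho s}(E_{11}^2-E_{12}^2)+e^{-(n-2)s}(E_{22}^2-E_{12}^2).
$$
Let $\mu$ be the top eigenvalue of $J_+$, with positive unit eigenvector $\xi$. Since $\rho<1$, we have $0<\xi_1<\xi_2$. As $s\to\infty$, $e^{-\mu s}E\to\xi\xi^\top$, and hence
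$$
e^{-2\mu s-(n-2)\rho s}\operatorname{tr}\Psi(s)\to\xi_1^2(\xi_1^2-\xi_2^2)<0.
$$
Since $\operatorname{tr}\Psi(0)=2$, we can fix $s>0$ with $\operatorname{tr}\Psi(s)=0$.

The matrix $\Psi(-s)^{-1}=e^{sJ_+}e^{sJ_-}e^{(n-2)sD}$ has the same trace, because $e^{sJ_+}e^{sJ_-}$ and $e^{sJ_-}e^{sJ_+}$ have the same diagonal. The Cayley–Hamilton theorem now gives $\Phi^2=-I$, so $\operatorname{spr}(\Phi)=1$. Thus (1) holds whenever $0<g\le\min\{1,1/(12s)\}$, and Proposition 2 applies. ∎

### Proof of Proposition 1

Since $\inf\mathcal L=0$, the quantity $R=\log(1/\mathcal L(\theta^\eta))$ tends to infinity with $\eta$. Scale a maximum-margin predictor to obtain $\theta'$ with $\|\theta'\|^2=R/\gamma_*$ and $f_i(\theta')\ge R$ for all $i$. Then $\mathcal L(\theta')\le\mathcal L(\theta^\eta)$, so optimality forces $D_w(\theta^\eta,\theta_0)\le D_w(\theta',\theta_0)$. Condition 1 gives
$$
\|\beta(\theta^\eta)\|_1\le\|\theta^\eta\|^2\le(\kappa+o(1))R/\gamma_*.
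$$
Finally, $\min_if_i(\theta^\eta)\ge R-\log n$. ∎

## Appendix C: Proofs in Section 4

### Proof of Theorem 2

Let $\Gamma>0$ be the claimed bound. Constants may depend on $\kappa$, the data and $\theta_0$, but not on $t$ or $\eta$.

We bound the growth of the dual iterates from below in terms of $\Gamma$, and from above in terms of the current margin. The first estimate adapts the logarithmic potential used for multiplicative updates (Littlestone, 1988). The second is a discrete form of the identity for the derivative of $F(p)$ used by Jacobs and Montúfar (2026).

**Step 1: growth from below.** If $h_s\le1/(2\kappa)$ for all $s<t$, we claim that
$$
\log(1+\|p_t\|)\ge\kappa\Gamma\tau_t-C\sum_{s<t}h_s^2-C.\tag{11}
$$
Take a maximum-margin $\beta^*$ with $\|\beta^*\|_1=1$, and let $\bar\beta=((\beta^*)_+,(-\beta^*)_+)$. This is a probability vector with $\langle\bar\beta,\hat a\rangle\ge\gamma_*$.

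In both classes, Lemma 1 gives $\theta_j=c_jp_j$ with $c_j\in[1,\kappa]$. By (3), each $p_j$ keeps its sign, and
$$
\Delta\log|p_j|=h\hat c_j\hat a_j+O(h^2).
$$

In the sign-symmetric case, use the inequality $ca\ge\frac{\kappa+1}2a-\frac{\kappa-1}2$, valid for $c\in[1,\kappa]$ and $|a|\le1$. It gives
$$
\Delta\sum_j\bar\beta_j\log|p_j|\ge h\Big(\frac{\kappa+1}2\gamma_*-\frac{\kappa-1}2\Big)-O(h^2)=h\kappa\Gamma-O(h^2).
$$
Summing over the steps proves (11).

In the coordinate-wise case, write $F=\sum_jF_j$ and set $I_j(t)=\int_{p_{0,j}}^{p_{t,j}}dr/F_j'(r)$. Between consecutive values of $p_j$, we have $|F_j'(r)-\hat\theta_j|\le\kappa h|\hat\theta_j|$. Hence $\Delta I_j=h\hat a_j+O(h^2)$, and
$$
\sum_j\bar\beta_jI_j(t)\ge\gamma_*\tau_t-C\sum_{s<t}h_s^2 .
$$
Since $F_j'(r)/r\ge1$, we also have $I_j(t)\le(\log(p_{t,j}/p_{0,j}))_+$. This proves (11), as $\gamma_*=\kappa\Gamma$.

**Step 2: growth from above.** The entropy of $q$ is at most $\log n$, so $\sum_iq_if_i\le\log(1/\mathcal L)$. By (3), $\langle\hat\theta_t,\Delta p\rangle=h_t\sum_i\hat q_i\hat f_i$. Using smoothness of $F$ for MD and convexity for BPPA, we obtain
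$$
F(p_{t+1})-F(p_t)\le h_t\log\frac1{\mathcal L(\hat\theta_t)}+\frac\kappa2h_t^2\|\theta_t\|^2.\tag{12}
$$

**Step 3: the effective steps vanish.** We show that for small $\eta$, we have $h_t\le1/(2\kappa)$ for all $t$ and $h_t\to0$. For the varying rule this follows from $h_t\le4\alpha_t$.

For the constant rule, fix a small constant $\epsilon\le1/(2\kappa)$. Suppose inductively that for all $s<t$,
$$
4\eta\,\mathcal L(\theta_s)(1+\|\theta_s\|^2)\le\epsilon,\qquad\mathcal L(\theta_{s+1})\le\mathcal L(\theta_s).\tag{13}
$$
For small $\epsilon$, (11) gives $\tau_t\le C(1+\log(1+\|p_t\|))$. Summing (12) gives
$$
\tfrac12\|p_t\|^2-F(p_0)\le\tau_t\big(\log(1/\mathcal L(\theta_t))+\kappa\big).
$$
So if $\|p_t\|^2>2F(p_0)$, then
$$
\log\frac1{\mathcal L(\theta_t)}\ge\frac{\|p_t\|^2/2-F(p_0)}{C(1+\log(1+\|p_t\|))}-\kappa .
$$
Otherwise, $\|\theta_t\|$ is bounded and $\mathcal L(\theta_t)\le\mathcal L(\theta_0)$. In both cases $\mathcal L(\theta_t)(1+\|\theta_t\|^2)\le C_1$, with $C_1$ independent of $t$ and $\eta$. Taking $\eta\le\epsilon/(4C_1)$ gives the first part of (13) at time $t$.

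The second part is automatic for BPPA. For MD, we have $\|\Delta\theta\|\le\kappa h_t\|\theta_t\|$, so each $f_i$ changes by at most $3\kappa\epsilon$ along the segment from $\theta_t$ to $\theta_{t+1}$. On that segment,
$$
\|\nabla^2\mathcal L(\theta)\|\le\mathcal L(\theta)(4\|\theta\|^2+2)\le C\epsilon/\eta .
$$
Meanwhile, $\langle\nabla\mathcal L(\theta_t),\Delta\theta\rangle=-\langle\Delta p,\Delta\theta\rangle/(2\eta)\le-\|\Delta\theta\|^2/(2\kappa\eta)$. For small $\epsilon$, Taylor's formula shows that the loss does not increase.

Thus (13) holds at all times. Lemma 2 and (11) give $\|\theta_t\|\to\infty$, and then (13) gives $h_t\to0$.

**Step 4: comparison.** Under either rule, $\tau_t\to\infty$ and $\sum_{s<t}h_s^2=o(\tau_t)$. By (2) and (11),
$$
\log F(p_t)\ge(2\kappa\Gamma-o(1))\tau_t .
$$
On the other hand, $\log(1/\mathcal L(\theta))\le\gamma(\theta)_+\|\theta\|^2+\log n$, and $\|\hat\theta_t\|/\|\theta_t\|\to1$. Dividing (12) by $F(p_t)$ and using (2) gives
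$$
\Delta\log F(p)\le h_t\big(2\kappa\,\gamma(\hat\theta_t)_++o(1)\big).
$$
The two estimates together yield
$$
\liminf_{t\to\infty}\frac1{\tau_t}\sum_{s<t}h_s\,\gamma(\hat\theta_s)_+\ge\Gamma .
$$
Since $\Gamma>0$, it follows that $\limsup_t\gamma(\theta_t)\ge\Gamma$. ∎

### Proof of Theorem 3

**Part 1.** Take one sample $z=(\gamma,g)$, and let
$$
w=\tfrac12(u_1^2+v_1^2)+\tfrac1{2\kappa}(u_2^2+v_2^2).
$$
By (3), a step with $h_t\le1/(2\kappa)$ increases each $|u_j|$ and decreases each $|v_j|$, so it lowers the loss. For small $\eta$, induction then gives $h_t\le4\eta\max\{1,\mathcal L(\theta_0)\}$ for all $t$. Moreover,
$$
\Delta\log|u_1|=h_t(\gamma+O(h_t)),\qquad\Delta\log|u_2|=h_t(\kappa g+O(h_t)).
$$
Since $\kappa g>\gamma$ and $\tau_t\to\infty$, for small $\eta$ the coordinate $u_2$ diverges and dominates all others. Hence $\beta(\theta_t)/\|\beta(\theta_t)\|_1\to(0,1)$, the loss tends to $0$, and the margin tends to $g$.

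**Part 2.** Choose integers $n\ge2$ and $0\le j<n/2$ such that $\gamma'=1-2j/n$ satisfies $\gamma'\ge\gamma$ and $\Gamma_{\rm sym}(\kappa,\gamma')<g$. Let $m=n$, and let $\zeta_1,\dots,\zeta_n$ be the cyclic shifts of a sign vector with exactly $j$ negative entries. Uniform weight on these features has margin $\gamma'$, so $\gamma_*\ge\gamma$.

For small $\epsilon>0$, put $A=\kappa-\epsilon$. Let $H_k$ be diagonal, with entry $1+\epsilon$ where $Z_k$ has entry $+1$, and entry $\kappa-\epsilon$ where $Z_k$ has entry $-1$. Then $\Phi$ is diagonal, and its largest entries are those of the $u$-coordinates. Therefore
$$
\frac{\log\operatorname{spr}(\Phi)}{nT}=\frac{1+\gamma'}2(1+\epsilon)-\frac{1-\gamma'}2(\kappa-\epsilon).
$$
As $\epsilon\to0$, the right side tends to $\kappa\,\Gamma_{\rm sym}(\kappa,\gamma')<\kappa g$. It is thus smaller than $Ag$ for small $\epsilon$. With $T=1/(12Ag)$, condition (1) holds, and Proposition 2 gives the required problems. ∎

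Corollary 1 follows from Theorems 2 and 3, because $\Gamma_{\rm sym}(\kappa,\gamma)$ increases with $\gamma$ and is positive exactly when $\kappa(1-\gamma)<1+\gamma$.
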